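# Vector Compressed Sensing Without Symmetry: Reaching the Diagonal at Finite Vector Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Many instruments record a $B$-dimensional vector at each location, and often only a fraction $\epsilon$ of these vectors are nonzero. Dey and Donoho proved that their SteinSense algorithm reconstructs such signals from Gaussian measurements at undersampling ratio $\epsilon+\Theta(1/B)$, provided the coordinates are symmetric and exchangeable. We improve both the hypothesis and the threshold. The same phase transition holds whenever the law of the nonzero vectors gives no mass to subspaces of dimension at most $(B+1)/2$, and this dimension is sharp. For laws in general position, doubling the James Stein constant lowers the transition to $\epsilon+(2/e)^{B/2+o(B)}$, and no choice of denoisers has a better worst-case exponent. Under a small-ball condition, a different denoiser removes the gap altogether. For Gaussian and many other nonzero vectors, it succeeds at every undersampling ratio $\delta\ge\epsilon$ once $B\ge C\log(e/\epsilon)$, without knowing the sparsity or the distribution. This order of $B$ is necessary for algorithms of this type.

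## 1 Introduction

Spectral imaging, multi-antenna reception and multi-sample sequencing all produce long lists of vectors, most of which vanish in a suitable basis. A long vector is easier to detect than a scalar. One therefore expects the cost of locating the nonzero vectors to fall as their dimension grows. This paper is about how fast it falls, and for which signals.

Formally, let $X\in\mathbb R^{N\times B}$ have rows $X_{i\star}$, of which about $\epsilon N$ are nonzero. We observe
$$Y=AX,$$
where $A\in\mathbb R^{n\times N}$ has iid Gaussian entries and $n/N\to\delta$. An oracle that knows the support needs $\delta\ge\epsilon$. The line $\delta=\epsilon$ is called the *diagonal*.

Dey and Donoho (2025) proposed SteinSense, an Approximate Message Passing (AMP) algorithm that uses the James Stein denoiser. Their main theorem (Theorem 9.4) assumes that the limiting law of the rows is invariant under sign changes and permutations of the coordinates. It says that SteinSense succeeds when $\delta$ exceeds the James Stein minimax risk $M_{\rm JS}(\epsilon,B)=\epsilon+\Theta(1/B)$, and fails for some such law when $\delta$ is smaller.

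Symmetry reduces the analysis to a scalar recursion, but it excludes positive, correlated and heteroscedastic data. We analyze the full matrix recursion. This lets us drop symmetry, make the distance to the diagonal exponentially small, and, for a broad class of signals, make it zero.

## 2 Related works and our contributions

AMP and its State Evolution are due to Donoho, Maleki and Montanari (2009) and Bayati and Montanari (2011). Donoho, Johnstone and Montanari (2013) identified AMP phase transitions with minimax denoising risks. They also showed that James Stein shrinkage approaches the diagonal as $B\to\infty$, in a model where one large Gaussian matrix senses all $NB$ entries.

For the model $Y=AX$, Kim et al. (2011) studied the Bayes denoiser of a known Bernoulli–Gaussian prior. They found that as $B\to\infty$ it becomes a thresholded Wiener filter and attains the diagonal. Zhu, Baron and Krzakala (2017) and Hannak et al. (2018) gave replica analyses for the same prior. The latter observed numerically that the first-order transition of the noisy problem disappears for large finite $B$, and asked what happens as the noise vanishes. In the opposite regime of fixed $B$ and extreme sparsity, Taeb et al. (2013) showed that AMP cannot improve on the group LASSO in the worst case.

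The diagonal can also be attained with spatially coupled matrices and a known prior (Krzakala et al., 2012; Donoho, Javanmard and Montanari, 2013). Subspace methods attain it when the rank of $X$ equals the number of nonzero rows (Davies and Eldar, 2012), which forces $B$ to grow with $N$.

For iid Gaussian $A$, fixed $B$ and an unknown distribution, the theorem of Dey and Donoho is the strongest large-$B$ guarantee we know of. It leaves three questions open.

1. Their experiments show the same transition without symmetry. Is this always so?
2. Is $1/B$ the smallest possible distance to the diagonal?
3. Can the diagonal itself be reached at finite $B$?

Theorem 4.1 answers the first question with a bound for every nondegenerate row distribution. The bound equals $M_{\rm JS}$ unless a subspace of dimension at most $(B+1)/2$ carries a positive fraction of the nonzero rows. The theorem contains that of Dey and Donoho, and its converse holds for every distribution. Proposition 4.4 shows that such subspaces can make SteinSense fail.

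Theorems 5.1 and 5.2 answer the second. Over laws in general position, the best AMP threshold is exactly the global minimax risk, which is $\epsilon+(2/e)^{B/2+o(B)}$. Replacing $B-2$ by $2(B-2)$ in SteinSense attains this exponent.

Theorem 6.1 answers the third affirmatively, and Proposition 6.3 shows that its requirement on $B$ has the right order. Section 7 converts vanishing error into perfect reconstruction. All our lower bounds concern Algorithm 1 below, not arbitrary decoders.

Several ingredients are classical. The constant $2(B-2)$ is the endpoint of the minimax range for Stein shrinkage (Baranchik, 1970). Cai (1999) enlarged the James Stein constant to reduce the risk at zero, a trade-off studied by Bickel (1983). Our matrix recursion and subspace condition resemble those for M-estimators of scatter (Maronna, 1976). The denoiser of Section 6 is modeled on the limiting rule of Kim et al. (2011).

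**Remarks on Notations.** Throughout, $B\ge3$ and $z\sim\mathcal N_B(0,I)$. We write $v^{\otimes2}=vv^\top$, and $\preceq$ is the positive semidefinite order. $\chi_j^2(q)$ is a chi-squared variable with $j$ degrees of freedom and noncentrality $q$, so its mean is $j+q$. Subspaces are linear. Limits as $N\to\infty$ are in probability, with $B$ fixed.

## 3 Vector Compressed Sensing and Matricial State Evolution

All the procedures we study are instances of the general algorithm considered by Dey and Donoho. Denoisers $\eta_t:\mathbb R^B\to\mathbb R^B$ act row-wise.

**Algorithm 1.** Start with $X^0=0$ and $R^0=Y$. For $t\ge0$, let $S^t$ be the sample covariance matrix of the rows of $R^t$, and set
$$
\begin{aligned}
H^t&=X^t+A^\top R^t, & X^{t+1}&=\eta_t(H^t),\\
J_t&=\frac1N\sum_{i=1}^N{\rm Jac}(\eta_t)(H^t_{i\star})^\top,\qquad & R^{t+1}&=Y-AX^{t+1}+\frac1\delta R^tJ_t .
\end{aligned}
$$

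**Assumption 1.** $A$ has iid $\mathcal N(0,1/n)$ entries, and $n/N\to\delta\in(0,1)$.

**Assumption 2.** $X$ is deterministic. The empirical law of its rows converges, weakly and with all moments, to a law $\mu$ whose moments are finite. Moreover $\mu(\{0\})=1-\epsilon\in(0,1)$, and $\Sigma=\mathbb E_\mu xx^\top$ is nonsingular.

We write $\nu$ for $\mu$ conditioned on $x\ne0$. Nonsingularity is needed for the whitening step of SteinSense, and is automatic for symmetric exchangeable laws.

With $x\sim\mu$ independent of $z$, State Evolution is the recursion
$$\Gamma_0=\frac{\Sigma}{\delta},\qquad \Gamma_{t+1}=\frac1\delta\,\mathbb E\big(\eta_t(x+\Gamma_t^{1/2}z)-x\big)^{\otimes2}.\tag{1}$$

**Theorem 3.1** (Javanmard and Montanari, 2013; see also Gerbelot and Berthier, 2023, and Dey and Donoho, 2025, Theorem 9.2). *Make Assumptions 1 and 2. Let the $\eta_t$ be deterministic and Lipschitz, with almost everywhere continuous Jacobians, and suppose every $\Gamma_t$ is nonsingular. For fixed $t$, the empirical law of $(X_{i\star},H^t_{i\star})$ converges in quadratic Wasserstein distance to the law of $(x,x+\Gamma_t^{1/2}z)$. The empirical law of the rows of $R^t$ converges in the same sense to $\mathcal N_B(0,\Gamma_t)$.*

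In particular, $S^t\to\Gamma_t$ and
$${\rm MSE}_t:=\lim_{N\to\infty}\frac{\|X^t-X\|_F^2}{NB}=\frac\delta B{\rm Tr}\,\Gamma_t .$$
The algorithm *succeeds* if ${\rm MSE}_t\to0$, and *fails* if $\liminf_t{\rm MSE}_t>0$.

Our denoisers depend on estimated covariances, so we need a routine extension. Let $\theta$ range over pairs of positive definite matrices. Call a family $\eta(y;\theta)$ *regular* if:

- it is continuous, and Lipschitz in $y$ locally uniformly in $\theta$;
- for each $\theta$, its $y$-Jacobian is jointly continuous at $(y,\theta)$ for almost every $y$.

**Lemma 3.2.** *Theorem 3.1 holds for $\eta_t=\eta(\cdot\,;S^t,S^0)$ from a regular family, with $\eta(\cdot\,;\Gamma_t,\Gamma_0)$ used in (1).*

*Proof.* Use bars for the run with the deterministic parameters $\theta=(\Gamma_t,\Gamma_0)$. Suppose $X^t-\bar X^t$ and $R^t-\bar R^t$ have Frobenius norm $o_P(\sqrt N)$, as they do at $t=0$. Since $\|A\|_{\rm op}=O_P(1)$, so does $H^t-\bar H^t$. Also $\hat\theta=(S^t,S^0)\to\theta$.

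The functions $\eta(\cdot\,;\hat\theta)$ converge to $\eta(\cdot\,;\theta)$ uniformly on compact sets, with a common Lipschitz bound. The squared row norms of $\bar H^t$ are uniformly integrable by Theorem 3.1. Hence $\|X^{t+1}-\bar X^{t+1}\|_F=o_P(\sqrt N)$.

The Jacobians are bounded, and $x+\Gamma_t^{1/2}z$ has a density. By the continuous mapping theorem, $J_t$ and $\bar J_t$ have the same limit. Thus $\|R^{t+1}-\bar R^{t+1}\|_F=o_P(\sqrt N)$, which completes the induction. ∎

The *colored* version of a denoiser $\eta$ is $\eta(y;\Gamma)=\Gamma^{1/2}\eta(\Gamma^{-1/2}y)$, run with $\Gamma=S^t$. The phrase "every choice of denoisers" refers to those covered by Theorem 3.1 or Lemma 3.2. They may depend on $\mu$.

## 4 Tracking the Phase Transition Without Symmetry

For $0<c\le2(B-2)$, define
$$\eta_c(y)=\Big(1-\frac c{\|y\|^2}\Big)_+y,\qquad r_c=\mathbb E\Big(1-\frac c{\chi^2_{B+2}}\Big)_+^2,\qquad M_c=\epsilon+(1-\epsilon)r_c .$$
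Here $r_c\in(0,1)$ is the per-coordinate risk of $\eta_c$ at zero. Let SteinSense$(c)$ be Algorithm 1 with the colored version of $\eta_c$, which is a regular family. The algorithm of Dey and Donoho is SteinSense$(B-2)$, and $M_{B-2}=M_{\rm JS}(\epsilon,B)$.

Call a subspace $V$ *invariant* if $gV=V$ for every invertible linear map $g$ that preserves $\nu$. When $\nu$ has no symmetries, all subspaces are invariant. Put
$$\Delta_c(\nu)=\sup_{V\ne\{0\}\ \text{invariant}}\ \nu(V)\Big(\frac{c+4}{\dim V}-2\Big)_+ .$$

**Theorem 4.1.** *Make Assumptions 1 and 2, and let $0<c\le2(B-2)$.*

*(a) If $\delta>M_c+\epsilon\Delta_c(\nu)$, then SteinSense$(c)$ succeeds, and ${\rm MSE}_{t+1}/{\rm MSE}_t\to M_c/\delta$.*

*(b) If $\delta<M_c$, then SteinSense$(c)$ fails.*

*In particular, the phase transition is exactly $M_c$ whenever $\nu$ gives zero mass to every subspace of dimension less than $c/2+2$.*

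**Remark 4.2.** Three cases show the scope of the theorem.

1. Signed permutations leave no proper nonzero subspace invariant. So $\Delta_c=0$ for symmetric exchangeable laws, which recovers the theorem of Dey and Donoho.
2. $\Delta_c=0$ for every $\nu$ with a density, whatever its means, scales and correlations.
3. Let $\nu$ be the law of independent coordinates whose atoms have mass at most $a<1$, conditioned on a nonzero outcome. Poisson counts are an example. On a subspace $V$, some $\dim V$ coordinates determine the others, so $\nu(V)\le a^{B-\dim V}$. Hence $\Delta_{B-2}\le Ba^{(B-1)/2}$, and the transition is exponentially close to $M_{\rm JS}$.

The proof starts from the risk matrix at a single point.

**Lemma 4.3.** *There are continuous functions $b,h$ on $[0,\infty)$ such that, for fixed $x$, $\Gamma\succ0$ and $q=x^\top\Gamma^{-1}x$,*
$$\mathbb E\big(\eta_c(x+\Gamma^{1/2}z;\Gamma)-x\big)^{\otimes2}=b(q)\Gamma+h(q)xx^\top .$$
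*They have the following properties.*

*(i) $r_c=b(0)\le b(q)\le1$ and $\big(\frac{c}{c+B+4+q}\big)^2\le h(q)\le1+\frac4c$.*

*(ii) As $q\to\infty$, $q(1-b(q))\to2c$ and $q^2h(q)\to c^2+4c$.*

*(iii) For $1\le d\le B$, $\ \kappa_d(q):=b(q)+\frac{qh(q)}d\le1+\big(\frac{c+4}d-2\big)_+$.*

*Proof.* By whitening we may take $\Gamma=I$. Put $y=x+z$, $\psi(s)=\min(1,c/s)$ and $w=\psi^2-4\psi'$. Thus $w(s)=1$ for $s<c$, and $w(s)=(c^2+4c)/s^2$ for $s>c$. The error is $z-\psi(\|y\|^2)y$, and Gaussian integration by parts gives the risk matrix
$$\big(1-2\,\mathbb E\psi(\|y\|^2)\big)I+\mathbb E\big[w(\|y\|^2)yy^\top\big].\tag{2}$$
For bounded measurable $f$ we have the classical identity (Judge and Bock, 1978, Appendix B)
$$\mathbb E\big[f(\|y\|^2)yy^\top\big]=\mathbb Ef(\chi^2_{B+2}(q))\,I+\mathbb Ef(\chi^2_{B+4}(q))\,xx^\top .$$
So the risk matrix has the stated form, with $h(q)=\mathbb E\,w(\chi^2_{B+4}(q))$. The error along a unit vector $e\perp x$ is $(1-\psi)e^\top y$. The same identity therefore gives $b(q)=\mathbb E\big(1-\psi(\chi^2_{B+2}(q))\big)^2$.

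For (i), the bounds on $b$ hold because $\chi^2_{B+2}(q)$ is stochastically increasing in $q$. The bounds on $h$ follow from $(c/(c+s))^2\le w(s)\le1+4/c$ and Jensen's inequality.

For (ii), $\chi_j^2(q)/q\to1$ in probability, and $\mathbb P(\chi_j^2(q)<q/4)\le e^{-q/8}$. Off this event, $q(2\psi-\psi^2)$ and $q^2w$ are bounded, so bounded convergence applies.

For (iii), take the trace of (2) over a $d$-dimensional subspace containing $x$. Since $sw(s)\le(c+4)\psi(s)$,
$$d\,\kappa_d(q)\le d+(c+4-2d)\,\mathbb E\psi(\|y\|^2)\le d+(c+4-2d)_+ .\qquad∎$$

Write $q_t=q_t(x)=x^\top\Gamma_t^{-1}x$. State Evolution becomes
$$\delta\Gamma_{t+1}=\beta_t\Gamma_t+\epsilon\,\mathbb E_\nu\big[h(q_t)xx^\top\big],\qquad \beta_t=(1-\epsilon)r_c+\epsilon\,\mathbb E_\nu b(q_t)\in[r_c,M_c].\tag{3}$$
Since $xx^\top\preceq q_t\Gamma_t$,
$$\beta_t\Gamma_t\preceq\delta\Gamma_{t+1}\preceq\big(\beta_t+\epsilon\,\mathbb E_\nu[q_th(q_t)]\big)\Gamma_t .\tag{4}$$
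The function $qh(q)$ is bounded. Hence every $\Gamma_t$ is nonsingular, and consecutive iterates are comparable up to constants independent of $t$.

The recursion also preserves symmetries. If $g$ preserves $\nu$, then $g\Gamma_0g^\top=\Gamma_0$. If $g\Gamma_tg^\top=\Gamma_t$, then $q_t(gx)=q_t(x)$, and (3) gives $g\Gamma_{t+1}g^\top=\Gamma_{t+1}$.

*Proof of Theorem 4.1.* (a) The idea is that the volume of the noise ellipsoid must shrink on any subspace where the noise persists.

By (3), $\Gamma_{t+1}\preceq(M_c/\delta)\Gamma_t+(1+4/c)\Sigma/\delta$, so the sequence is bounded. Suppose it does not tend to zero. Let $d\ge1$ be the largest rank of a limit point, and let $\Pi(\Gamma)$ be the product of the $d$ largest eigenvalues of $\Gamma$. Choose $\Gamma'$ to maximize $\Pi$ over the compact set of limit points. Then $\Gamma'$ has rank $d$.

Pass to a subsequence of times along which $\Gamma_{t+1}\to\Gamma'$ and $\Gamma_t\to\Gamma$. By (4), $\Gamma$ and $\Gamma'$ have the same range $V$. This subspace is invariant, since $g\Gamma g^\top=\Gamma$ whenever $g$ preserves $\nu$.

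Let $\Gamma^+$ be the pseudo-inverse of $\Gamma$. From $q_t(x)=\sup_u(2u^\top x-u^\top\Gamma_tu)$ we get, along the subsequence,
$$\liminf q_t(x)\ge\sup_u\,(2u^\top x-u^\top\Gamma u)=\begin{cases}x^\top\Gamma^+x,&x\in V,\\ \infty,&x\notin V.\end{cases}\tag{5}$$
Multiply (3) by $\Gamma^+/d$ and take traces. Since ${\rm Tr}(\Gamma^+\Gamma_t)\to d$,
$$\frac\delta d{\rm Tr}(\Gamma^+\Gamma')=(1-\epsilon)r_c+\epsilon\lim\mathbb E_\nu\Big[b(q_t)+\frac{h(q_t)\,x^\top\Gamma^+x}d\Big].$$
The integrand is at most a constant times $1+\|x\|^2$. For $x\notin V$ it tends to $1$, by (5) and Lemma 4.3(ii). For $x\in V$ its upper limit is at most $\sup_q\kappa_d(q)$, by (5) and because $h$ is nonnegative and bounded. The reverse Fatou lemma and Lemma 4.3(iii) give
$$\frac\delta d{\rm Tr}(\Gamma^+\Gamma')\le M_c+\epsilon\,\nu(V)\Big(\frac{c+4}d-2\Big)_+<\delta .$$
On $V$, the map $\Gamma^+\Gamma'$ has $d$ positive eigenvalues, whose product is $\Pi(\Gamma')/\Pi(\Gamma)$. Their arithmetic mean is less than $1$, so $\Pi(\Gamma')<\Pi(\Gamma)$. This contradicts the choice of $\Gamma'$.

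Thus $\Gamma_t\to0$, and $q_t(x)\to\infty$ for every $x\ne0$. Both coefficients in (4) then tend to $M_c$, which gives the rate.

(b) We have $q_t(x)\ge\|x\|^2/{\rm Tr}\,\Gamma_t$, and $b(q)\to1$ as $q\to\infty$. Since $\delta<M_c$, there is $\gamma>0$ such that ${\rm Tr}\,\Gamma_t\le\gamma$ implies $\beta_t\ge\delta$. By (4),
$${\rm Tr}\,\Gamma_{t+1}\ge\min\big({\rm Tr}\,\Gamma_t,\ r_c\gamma/\delta\big)$$
for all $t$. The traces therefore stay bounded away from zero. ∎

The dimension in the subspace condition cannot be lowered, and without any condition the conclusion can fail badly.

**Proposition 4.4.** *(a) For every integer $1\le d<c/2+2$, there are $\delta\in(M_c,1)$ and a law $\nu$ that gives zero mass to all subspaces of dimension less than $d$, such that SteinSense$(c)$ fails.*

*(b) If $B\ge8+18/\epsilon$, there is a law $\nu$ for which SteinSense$(B-2)$ fails at every $\delta<1$.*

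*In both cases $\nu$ has compact support and $\Sigma$ is nonsingular.*

*Proof.* Fix a subspace $V$ of dimension $d$, and $a\in(0,1)$. Let $\nu$ be uniform on the unit sphere of $V$ with probability $1-a$, and uniform on the unit sphere of $\mathbb R^B$ otherwise. By symmetry, $\Gamma_t$ commutes with $O(V)\times O(V^\perp)$. It therefore acts on $V$ as a scalar $1/u_t$. Discarding the contribution of the second component of $\nu$ gives
$$\frac\delta{u_{t+1}}\ge\frac{(1-\epsilon)r_c+\epsilon(1-a)\kappa_d(u_t)}{u_t}.\tag{6}$$
Also $u_{t+1}\le u_t/r_c$ by (4). It suffices to show that $u_t$ is bounded.

(a) By Lemma 4.3(ii),
$$\kappa_d(q)=1+\frac{c(c+4-2d)}{dq}+o(1/q).$$
Choose $u_*\ge B/\epsilon$ such that $\kappa_d>1$ on $[u_*,u_*/r_c]$. For small $a$, and $\delta$ slightly above $M_c$, the numerator on the right of (6) is at least $\delta$ on this interval. Since $u_0\le B/\epsilon$, induction gives $u_t\le u_*/r_c$ for all $t$.

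(b) Take $d=1$ and $a=1/2$. Then $u_0\le2/\epsilon\le B-8$. If $u_t\le B-8$, Lemma 4.3(i) gives $h(u_t)\ge1/9$. By (6), $\delta/u_{t+1}\ge\epsilon h(u_t)/2\ge\epsilon/18$. Hence $u_{t+1}\le18/\epsilon\le B-8$. ∎

## 5 Fundamental Limit of Distribution-Free Reconstruction

Say that $\nu$ is in *general position* if it gives zero mass to every proper subspace. For such laws, Theorem 4.1 puts the transition at $M_c$ for all $c\le2(B-2)$. We now determine how much further other denoisers can go.

For measurable $\eta$, define
$$\rho(m;\eta)=\frac1B\mathbb E\|\eta(m+z)-m\|^2,\qquad \bar\rho(\eta)=\sup_m\rho(m;\eta).$$
Recall that $\bar\rho(\eta)\ge1$, because the identity estimator is minimax. The worst risk over $\epsilon$-sparse priors, and the global minimax risk, are
$$M(\eta)=(1-\epsilon)\rho(0;\eta)+\epsilon\bar\rho(\eta),\qquad M_{\rm MM}(\epsilon,B)=\inf_\eta M(\eta).$$

**Theorem 5.1.** *Make Assumptions 1 and 2.*

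*(a) If $\delta>M_{\rm MM}(\epsilon,B)$, there is a denoiser, depending only on $(\epsilon,\delta,B)$, whose colored version succeeds at a geometric rate for every $\nu$ in general position.*

*(b) If $\delta<M_{\rm MM}(\epsilon,B)$, there is a compactly supported $\nu$ in general position for which Algorithm 1 fails for every choice of denoisers.*

**Theorem 5.2.** *For every $B\ge3$,*
$$M_{\rm MM}(\epsilon,B)\le M_{2(B-2)}\le\epsilon+\frac{12}{(B-2)^2}\Big(\frac2e\Big)^{B/2}.$$
*For fixed $\epsilon$ and $B\to\infty$, both $M_{\rm MM}-\epsilon$ and $M_{2(B-2)}-\epsilon$ equal $(2/e)^{B/2+o(B)}$.*

**Remark 5.3.** The central limit theorem and Fatou's lemma give $\liminf_B Br_{B-2}\ge1$. So the original constant does leave a gap of order $1/B$. The doubled constant costs no extra computation and needs no tuning. At $B=50$ its gap is below $3\times10^{-6}$.

We need two lemmas. The first is a matrix form of the familiar optimality of Bayes denoisers in AMP (see Celentano, Montanari and Wu, 2020).

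**Lemma 5.4.** *Let $\nu$ be orthogonally invariant. Suppose that for some $\gamma>0$, with $x\sim\mu$,*
$$\frac1B\mathbb E\big\|x-\mathbb E[x\mid x+\sqrt\gamma z]\big\|^2\ge\delta\gamma .$$
*Then $\Gamma_t\succeq\gamma I$ for all $t$, for every choice of denoisers.*

*Proof.* By invariance, the risk matrix of the posterior mean is a multiple of $I$, so it dominates $\delta\gamma I$. Hence so does the risk matrix of every estimator based on $x+\sqrt\gamma z$, randomized or not. The zero estimator gives $\Gamma_0\succeq\gamma I$. If $\Gamma_t\succeq\gamma I$, consider the estimator that adds independent $\mathcal N_B(0,\Gamma_t-\gamma I)$ noise and then applies $\eta_t$. Its risk matrix is $\delta\Gamma_{t+1}$, so $\Gamma_{t+1}\succeq\gamma I$. ∎

**Lemma 5.5.** *If $\delta>M_{\rm MM}$, there is an orthogonally equivariant $\eta(y)=y+g(y)$, with $g$ smooth and compactly supported, such that $M(\eta)<\delta$.*

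*Proof.* Take $\eta^0(y)=y+g^0(y)$ with $M(\eta^0)<\delta$. Its risk is bounded, so the $L^2$ norms of $g^0$ on unit balls are uniformly bounded. For $\sigma>1$, put
$$\eta^1(y)=\sigma\,\mathbb E\,\eta^0\big((y+\sqrt{\sigma^2-1}\,z)/\sigma\big)=y+g^1(y).$$
As a Gaussian convolution, $g^1$ is smooth and bounded. Jensen's inequality gives $\rho(m;\eta^1)\le\sigma^2\rho(m/\sigma;\eta^0)$. So $M(\eta^1)<\delta$ for $\sigma$ close to $1$.

Let $\zeta:\mathbb R^B\to[0,1]$ be smooth, compactly supported and $a$-Lipschitz, with $\zeta(0)=1$. Put $\eta^2(y)=y+\zeta(y)g^1(y)$. Comparing $\zeta(m+z)$ with $\zeta(m)$ and using Minkowski's inequality,
$$\sqrt{\rho(m;\eta^2)}\le1-\zeta(m)+\zeta(m)\sqrt{\rho(m;\eta^1)}+a\sup\|g^1\| .$$
Since $\bar\rho(\eta^1)\ge1$ and $\zeta(0)=1$, we get $M(\eta^2)<\delta$ for small $a$. Finally, average $O^\top\eta^2(Oy)$ over the orthogonal group. By convexity this does not increase $M$. ∎

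*Proof of Theorem 5.1.* (a) Take $\eta$ from Lemma 5.5, and let $W(m)=\mathbb E(\eta(m+z)-m)^{\otimes2}$. The error equals $z$ whenever $m+z$ is outside the support of $g$. Hence $W(m)$ is positive definite, is bounded, and tends to $I$ as $\|m\|\to\infty$. By equivariance, $W(0)=\rho(0;\eta)I$. State Evolution reads
$$\delta\Gamma_{t+1}=\Gamma_t^{1/2}W_t\Gamma_t^{1/2},\qquad W_t=\mathbb E_\mu W(\Gamma_t^{-1/2}x).$$
Since ${\rm Tr}\,W_t\le BM(\eta)$, we have $\det\Gamma_{t+1}\le(M(\eta)/\delta)^B\det\Gamma_t$. Thus $\lambda_{\min}(\Gamma_t)\to0$.

Let $v_t$ be a corresponding unit eigenvector. Then
$$\|\Gamma_t^{-1/2}x\|^2\ge(v_t^\top x)^2/\lambda_{\min}(\Gamma_t).$$
Along any subsequence with $v_t\to v$, the right side diverges $\nu$-almost surely, because $\nu(v^\perp)=0$. Every subsequence has such a further subsequence, so
$$W_t\to\big((1-\epsilon)\rho(0;\eta)+\epsilon\big)I\prec\delta I .$$
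It follows that $\Gamma_t\to0$ geometrically.

(b) Let $\mathcal P$ be the convex set of compactly supported priors with mass exactly $1-\epsilon$ at zero. By Fatou's lemma $\rho(\cdot\,;\eta)$ is lower semicontinuous, so $\sup_{\mu\in\mathcal P}\mathbb E_\mu\rho(x;\eta)=M(\eta)$.

The minimax theorem for Gaussian means states that, over a convex set of priors, the minimax quadratic risk equals the supremum of the Bayes risks (Johnstone, 2019, Chapter 4 and Appendix A). Hence some $\mu\in\mathcal P$ has Bayes risk greater than $\delta$.

Averaging $\mu$ over the orthogonal group keeps it in $\mathcal P$. By concavity and invariance, it does not decrease the Bayes risk. The resulting $\nu$ is orthogonally invariant, hence in general position. Apply Lemma 5.4 with $\gamma=1$. ∎

*Proof of Theorem 5.2.* Let $c=2(B-2)$. Lemma 4.3(iii) with $d=B$ gives $\bar\rho(\eta_c)=1$, so $M_{\rm MM}\le M(\eta_c)=M_c$. Since $u^2\le64e^{-2}e^{u/4}$ for $u\ge0$,
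$$r_c\le\frac{\mathbb E(\chi^2_{B+2}-c)_+^2}{c^2}\le\frac{64}{e^2c^2}\,e^{-c/4}\,2^{(B+2)/2}=\frac{32}{e(B-2)^2}\Big(\frac2e\Big)^{B/2}.$$

For the lower bound, put $\gamma=M_{\rm MM}-\epsilon+e^{-B}$, which tends to zero. Choose $\eta$ with $M(\eta)\le\epsilon+\gamma$. Then $\rho(0;\eta)\le\gamma/(1-\epsilon)$ and $\bar\rho(\eta)\le1+\gamma/\epsilon$.

Fix $v>1$. Let $m\sim\mathcal N_B(0,vI)$ and $y=m+z$. The posterior mean is $\hat m=vy/(1+v)$, and its Bayes risk is $v/(1+v)$ per coordinate. Therefore
$$\frac1B\mathbb E\|\eta(y)-\hat m\|^2\le\bar\rho(\eta)-\frac v{1+v}\le\frac1{1+v}+o(1).$$
Let $E=\{\|y\|^2\le v(1+v)B\}$. By the law of large numbers, $B^{-1}\mathbb E[\|\hat m\|^2;E]\to v^2/(1+v)$. On $E$, the density of $y$ is at most $\Lambda=(1+v)^{-B/2}e^{v^2B/2}$ times the standard Gaussian density. The triangle inequality now gives
$$\sqrt{\Lambda\,\rho(0;\eta)}\ge\Big(\frac1B\mathbb E\big[\|\eta(y)\|^2;E\big]\Big)^{1/2}\ge\frac{v-1}{\sqrt{1+v}}-o(1).$$
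Thus $\liminf_B B^{-1}\log\gamma\ge\frac12(\log(1+v)-v^2)$. Let $v\downarrow1$. The limit $\frac12\log(2/e)$ exceeds $-1$, so the term $e^{-B}$ in $\gamma$ is negligible. ∎

## 6 WienerSense, and Reaching the Diagonal at Finite $B$

By Section 5, general position alone does not let Algorithm 1 reach the diagonal. It becomes possible when very short nonzero rows are rare. Let $\Sigma_\nu=\mathbb E_\nu xx^\top$ and $Q(x)=x^\top\Sigma_\nu^{-1}x$, so that $\mathbb E_\nu Q=B$.

**Assumption 3.** There are $K\ge1$ and $p\ge2$ such that $\nu(Q\le uB)\le(Ku)^p$ for all $u>0$.

The mechanism is as follows. At relative noise level $\lambda$, linear shrinkage of the nonzero rows saves an amount of order $\lambda^2$. If the errors made in detecting those rows cost less than this saving, the iteration makes progress even at $\delta=\epsilon$.

**Algorithm 2 (WienerSense).** Run Algorithm 1 with the following denoiser at step $t$. Compute
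$$T=(S^0)^{-1/2}S^t(S^0)^{-1/2},\qquad \lambda=\min(1,\|T\|_{\rm op}),$$
$$L=2\log\frac{21}{\delta\lambda},\qquad \tau=2\lambda\big(\sqrt{BL}+L\big).$$
With $U(y)=y^\top(S^0)^{-1}y-{\rm Tr}\,T$, set
$$\varphi(y)=\min\big\{1,(U(y)/\tau-1)_+\big\},\qquad \eta_t(y)=\frac{\varphi(y)}{1+\lambda}\,y .$$

The algorithm does not use $\epsilon$, $\nu$, $K$ or $p$. The gate $\varphi$ is Lipschitz, is smooth off two ellipsoids, and equals $1$ outside a bounded set. So the family is regular.

**Theorem 6.1.** *Make Assumptions 1, 2 and 3. Put $\ell=2\log(21/\epsilon)$ and $\omega=32(\sqrt{B\ell}+\ell)$, and suppose that*
$$\omega\,(K\omega/B)^p\le1/8 .\tag{7}$$
*Then WienerSense succeeds for every $\delta\ge\epsilon$. More precisely,*
$${\rm MSE}_t\le\frac4{t+4}\,{\rm MSE}_0,\qquad \limsup_{t\to\infty}{\rm MSE}_t^{1/t}\le\frac\epsilon\delta .$$

**Corollary 6.2.** *Make Assumptions 1 and 2. There is an absolute constant $C$ such that WienerSense succeeds for every $\delta\ge\epsilon$ in each of the following cases.*

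*(a) $\nu$ has a density bounded by $D^B/\sqrt{\det\Sigma_\nu}$ for some $D\ge1$, and $B\ge CD^4\log(e/\epsilon)$.*

*(b) $\mathbb E_\nu(B/Q)^2\le K^2$ for some $K\ge1$, and $B\ge CK^4\log^3(e/\epsilon)$.*

By Hadamard's inequality, (a) covers independent coordinates whose densities are bounded by $D/(\mathbb E x_j^2)^{1/2}$. Examples with an absolute $D$ are half-normal and exponential coordinates, and centered Gaussian, Laplace and logistic coordinates, in any combination and at any scales. Case (b) allows discrete laws; random signs have $K=1$. Both conditions are preserved by invertible linear maps.

*Proof of Theorem 6.1.* The denoiser commutes with invertible linear changes of coordinates. We may therefore assume $\Gamma_0=I$, that is, $\Sigma=\delta I$. Then $Q(x)=(\epsilon/\delta)\|x\|^2\le\|x\|^2$.

Suppose inductively that $\Gamma_t\succ0$ and $\lambda=\lambda_t:=\|\Gamma_t\|_{\rm op}\le1$. Let $\xi\sim\mathcal N_B(0,\Gamma_t)$, $y=x+\xi$ and $Z=\|\xi\|^2-{\rm Tr}\,\Gamma_t$. Then
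$$U(y)=\|x\|^2+2x^\top\xi+Z .$$
Lemma 1 of Laurent and Massart (2000) states that each of the events $Z\ge2\|\Gamma_t\|_F\sqrt L+2\lambda L$ and $Z\le-2\|\Gamma_t\|_F\sqrt L$ has probability at most $e^{-L}$. As $\|\Gamma_t\|_F\le\lambda\sqrt B$,
$$\mathbb P(Z\ge\tau)\le e^{-L},\qquad \mathbb P(Z\le-\tau)\le e^{-L},\qquad\text{where } e^{-L}=(\delta\lambda/21)^2 .$$
We bound the contributions to $\delta\Gamma_{t+1}$ in turn.

*Zero rows.* The output vanishes unless $Z>\tau$. For a unit vector $v$, Cauchy–Schwarz gives
$$\mathbb E\big[(v^\top\xi)^2;Z>\tau\big]\le\sqrt3\,\lambda e^{-L/2}\le0.09\,\delta\lambda^2 .$$
These rows contribute at most $0.09\,\delta\lambda^2I$. Their contribution is positive definite, so $\Gamma_{t+1}\succ0$.

*Nonzero rows.* Put $\alpha=1/(1+\lambda)$. The error is the convex combination $\varphi\cdot(\alpha y-x)+(1-\varphi)(-x)$. Hence
$$(\eta_t(y)-x)^{\otimes2}\preceq(\alpha y-x)^{\otimes2}+\mathbf 1\{U(y)<2\tau\}\,xx^\top .\tag{8}$$
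The first term contributes
$$\epsilon\alpha^2\Gamma_t+(1-\alpha)^2\Sigma\preceq\frac{\epsilon\lambda+\delta\lambda^2}{(1+\lambda)^2}I .$$
We split the second term according to the length of $x$.

*Missed rows with $\|x\|^2\ge16\tau$.* The event $U(y)<2\tau$ forces $Z\le-\tau$ or $x^\top\xi\le-\|x\|^2/4$. The latter has probability at most $\exp(-\|x\|^2/(32\lambda))\le e^{-L}$, since $\tau\ge2\lambda L$. These rows contribute at most $2e^{-L}\Sigma\preceq0.01\,\delta\lambda^2I$.

*Rows with $0<\|x\|^2<16\tau$.* Because $\delta\ge\epsilon$ and $\ell\ge6$,
$$L\le\ell+2\log(1/\lambda)\le\ell\lambda^{-1/3},\qquad\text{so}\qquad 16\tau\le\omega\lambda^{2/3}.$$
By Assumption 3, (7) and $p\ge2$, these rows contribute at most
$$\epsilon\cdot16\tau\cdot\nu(Q\le16\tau)\,I\preceq\delta\,\omega(K\omega/B)^p\lambda^{2(p+1)/3}I\preceq\tfrac18\delta\lambda^2I .$$

Adding the four bounds,
$$\lambda_{t+1}\le\frac{(\epsilon/\delta)\lambda_t+\lambda_t^2}{(1+\lambda_t)^2}+\frac{\lambda_t^2}4\le\frac{\lambda_t}{1+\lambda_t}+\frac{\lambda_t^2}4\le\lambda_t-\frac{\lambda_t^2}4 .\tag{9}$$
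This closes the induction and gives $1/\lambda_{t+1}\ge1/\lambda_t+1/4$. Hence $\lambda_t\le4/(t+4)$. The first inequality in (9) then gives $\limsup\lambda_{t+1}/\lambda_t\le\epsilon/\delta$. In the original coordinates $\Gamma_t\preceq\lambda_t\Gamma_0$, and both claims follow. ∎

*Proof of Corollary 6.2.* (a) The ellipsoid $\{Q\le uB\}$ has volume at most $(2\pi eu)^{B/2}\sqrt{\det\Sigma_\nu}$. So Assumption 3 holds with $K=2\pi eD^2$ and $p=B/2$. For $C$ large enough, $K\omega/B\le1/2$ and $B\ge12$. The left side of (7) is then at most $(B/2)2^{-B/2}\le1/8$.

(b) Markov's inequality gives Assumption 3 with $p=2$. For $B\ge\ell$ we have $\omega\le64\sqrt{B\ell}$. The left side of (7) is then at most $64^3K^2\ell^{3/2}B^{-1/2}$, which is at most $1/8$ for $C$ large enough. ∎

The logarithmic requirement in Corollary 6.2(a) is optimal up to the constant, even if the prior is known.

**Proposition 6.3.** *Let $\nu=\mathcal N_B(0,I)$, and suppose $B+2\le\frac14\log\frac1{16\epsilon}$. Then Algorithm 1 fails at every $\delta\le2\epsilon$, for every choice of denoisers.*

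*Proof.* Let $y=x+z/2$ and $s=4\|y\|^2/5$. Given $x\ne0$, $s$ has the $\chi_B^2$ law. The posterior probability of $x\neq0$ is a function $\pi(s)$, and the likelihood ratio gives $\pi(s)\le2\epsilon e^{2s}$. The posterior mean is $\frac45\pi(s)y$. Therefore
$$\frac1B\mathbb E\|\mathbb E[x\mid y]\|^2=\frac{4\epsilon}{5B}\mathbb E\big[\chi_B^2\,\pi(\chi_B^2)\big]=\frac{4\epsilon}5\mathbb E\,\pi(\chi^2_{B+2})\le\frac{4\epsilon}5\Big(\frac12+2\epsilon e^{4(B+2)}\Big)\le\frac\epsilon2 .$$
Here we used $\mathbb P(\chi^2_{B+2}>2(B+2))\le1/2$. Since $\mathbb E\|x\|^2/B=\epsilon$, the Bayes risk per coordinate is at least $\epsilon/2\ge\delta/4$. Apply Lemma 5.4 with $\gamma=1/4$. ∎

## 7 From Vanishing Error to Perfect Reconstruction

So far, success has meant that an iterated limit vanishes, as in Dey and Donoho (2025). One linear program, of the kind introduced by Vaswani and Lu (2010), makes the reconstruction exact. The next result applies in every case of success proved above that has $\delta>\epsilon$.

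**Proposition 7.1.** *Make Assumptions 1 and 2. Suppose $X$ has $k$ nonzero rows, where $k/N\to\epsilon<\delta$, and that ${\rm MSE}_t=O(1/t)$. Let $\hat\Omega=\{i:\|X^t_{i\star}\|>t^{-1/4}\}$. For every sufficiently large fixed $t$, with probability tending to one, $X$ is the unique solution of*
$$\text{minimize }\sum_{i\notin\hat\Omega}\|\tilde X_{i\star}\|_1\quad\text{subject to }A\tilde X=Y .$$

*Proof.* Let $\Omega$ be the row support of $X$, and let $F=\Omega\triangle\hat\Omega$. If $i\in F$, then $\|X^t_{i\star}-X_{i\star}\|>t^{-1/4}$ or $0<\|X_{i\star}\|\le2t^{-1/4}$. By Markov's inequality and weak convergence,
$$|F|/N\le B\sqrt t\,{\rm MSE}_t+\epsilon\,\nu(\|x\|\le2t^{-1/4})+o_P(1).$$
The first two terms tend to zero as $t\to\infty$.

We use the theorem of Kashin (1977) and Garnaev and Gluskin (1984). For a Gaussian matrix with $N'$ columns and limiting aspect ratio in $(0,1)$, it says that with probability tending to one every kernel vector $v$ satisfies $\|v\|_2\le C_1\|v\|_1/\sqrt{N'}$. The constant $C_1$ depends only on the ratio.

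Project $A_{\Omega^c}$ onto the orthogonal complement of the range of $A_\Omega$. This gives an $(n-k)\times(N-k)$ Gaussian matrix, which annihilates $v_{\Omega^c}$ whenever $Av=0$. With probability tending to one, $\|A\|_{\rm op}$ is bounded and the smallest singular value of $A_\Omega$ is bounded below. Then $Av=0$ also implies $\|v_\Omega\|_2\le C_2\|v_{\Omega^c}\|_2$. Consequently,
$$\|v\|_2\le C_3\|v_{\Omega^c}\|_1/\sqrt N\qquad\text{for all }v\in\ker A,$$
where $C_3$ depends only on $\epsilon$ and $\delta$.

Adding a nonzero $v\in\ker A$ to a column of $X$ raises the objective by at least
$$\|v_{\Omega^c\setminus\hat\Omega}\|_1-\|v_{\Omega\setminus\hat\Omega}\|_1=\|v_{\Omega^c}\|_1-\|v_F\|_1\ge\big(\sqrt N/C_3-\sqrt{|F|}\big)\|v\|_2 .$$
This is positive once $|F|/N<C_3^{-2}$. The objective is a sum over columns, so $X$ is the unique minimizer. ∎

## 8 Conclusion

The phase transition of SteinSense does not depend on symmetry. It can move only if nonzero rows concentrate on a subspace of dimension at most $(B+1)/2$. For signals in general position, doubling the shrinkage constant reduces the distance to the diagonal from order $1/B$ to $(2/e)^{B/2+o(B)}$, the best worst-case exponent available to Algorithm 1. Under a density bound, a vector dimension of order $\log(1/\epsilon)$ suffices for perfect reconstruction at every $\delta>\epsilon$, with an iid Gaussian matrix and no knowledge of the distribution.

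Two points remain open. When $\Delta_c(\nu)>0$, Theorem 4.1 does not decide what happens for $\delta$ between $M_c$ and $M_c+\epsilon\Delta_c(\nu)$. Also, the constants in Section 6 are far too large for practical use, and we do not know the smallest $B$ at which a given distribution reaches the diagonal.
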